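\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ot}{\tilde{\mathcal{O}}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\adj}{adj}

\title{Optimal Regret for Contextual Dynamic Pricing\\ with Hidden Markov Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the standard model of contextual dynamic pricing, a valuation is a function of the context plus independent noise. We drop the independence. The noise is driven by a hidden Markov chain of market regimes, with unknown positive transition probabilities and an unknown Lipschitz c.d.f.\ in each regime. The seller sees only whether each sale occurs. Regret is measured against the optimal policy of the resulting partially observed control problem, which uses prices to track the market as well as to earn. For linear valuations and i.i.d.\ contexts we obtain regret $\Ot(T^{2/3})$, the rate that is already optimal for independent noise. The regimes need not be identifiable, and revenue need not have any particular shape. We also show that regret is linear without the Lipschitz assumption, in contrast with the independent case.
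\end{abstract}

\section{Introduction}

A seller who posts take-it-or-leave-it prices receives one bit from each buyer: the item sold, or it did not. In contextual dynamic pricing she also sees features of the sale, and the valuation is modelled as a function of these features plus noise of unknown law. Tullii, Gaucher, Merlis and Perchet \cite{tullii} proved the optimal regret bound $\Ot(T^{2/3})$ for linear valuations. Their algorithm, VAPE, pools observations from all contexts to estimate a single demand curve. They conclude by asking what happens without two of their assumptions: that the noise is i.i.d., and that its c.d.f.\ is Lipschitz.

The first assumption is a strong one. The noise stands for everything the features omit, such as a competitor's promotion or a fashion, and these things last. When they do, today's sale says something about tomorrow's buyer. Even a seller who knows every parameter should then react to recent sales, and should sometimes give up revenue to learn the state of the market. We ask whether a seller who starts without the parameters can compete with her. For markets with finitely many hidden regimes, we show that she can, at the same rate as with independent noise.

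\subsection{Related Work}

With independent noise, the exponent $2/3$ goes back to \cite{kl} in the absence of contexts. For linear valuations and Lipschitz noise, bounds of order $T^{3/4}$ \cite{fan,xw22} were improved to $T^{2/3}$ in \cite{tullii,gong24}, matching the lower bound of \cite{xw22}. Later work treats smoother demand \cite{gong26} and noise with atoms \cite{xw26}. Changing markets have been studied under a budget on the amount of change \cite{feng,jiang}, and with a state driven by purchases \cite{zou}. Our market changes a linear number of times, and its state is never observed.

Pricing under hidden Markov demand with a \emph{known} model is classical \cite{keller,aviv}. Keskin and Li \cite{keskin} study a Markovian market with unknown transition probabilities. The closest learning result is on regime-switching bandits \cite{zhou}. It gives regret $\Ot(T^{2/3})$ for a fixed finite set of actions, without contexts, when the transition matrix is positive and invertible and the reward matrix has full rank. Applying it to an increasingly fine grid of prices loses this rate. For partially observed control, $\sqrt T$ regret is known when single observations are informative about the whole state \cite{liu,russo}. One bit cannot have this property with three or more regimes. When information has to be gathered by special action sequences, $T^{2/3}$ regret can be unavoidable even with finitely many actions \cite{chen}. We know of no earlier regret bound for nonparametric pricing against the optimal partially observed policy. Table~\ref{tab} summarizes the comparison.

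\begin{table}[t]
\centering
\caption{Regret against the best policy that knows the model.}\label{tab}
\begin{tabular}{|l|l|l|}\hline
Noise & Setting & Regret\\\hline
i.i.d. & Lipschitz c.d.f. & $\Ot(T^{2/3})$ \cite{tullii,gong24}, $\Omega(T^{2/3})$ \cite{xw22}\\
 & any bounded law & $\Ot(T^{2/3})$ \cite{xw26}\\\hline
Hidden & fixed finite action set, rank conditions & $\Ot(T^{2/3})$ \cite{zhou}\\
Markov & Lipschitz c.d.f.s, all real prices & $\Ot(T^{2/3})$ \textbf{[Theorem \ref{thm:main}]}\\
 & any bounded laws & $\Omega(T)$ \textbf{[Theorem \ref{thm:atoms}]}\\\hline
\end{tabular}
\end{table}

We borrow several tools. Estimating valuations from uniform prices and pooling over price increments follow \cite{fan,tullii}. Absorbing the valuation error into regression features is done to first order in \cite{gong26}. We also use observable operators \cite{jaeger,hsu}, forgetting of the filter \cite{cappe}, a span bound in the manner of \cite{platzman}, greedy experimental design \cite{zanette} and predictable regression weights \cite{deshpande}. The benefit of multiplying independent undersmoothed estimates is familiar in semiparametric statistics \cite{newey}.

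\subsection{Outline and Contributions}

\begin{itemize}
\item We give an algorithm with regret $\Ot(T^{2/3})$ against the optimal history-dependent policy (Theorem~\ref{thm:main}). The exponent is optimal. The bound is polynomial in a condition number that is finite for every instance.
\item The main new tool is an estimator that combines two kinds of data. A few costly probes give a noisy but almost unbiased estimate of the model. Ordinary selling rounds then cancel its first-order noise, although they need not identify the model themselves.
\item Without the Lipschitz assumption, four regimes force linear regret (Theorem~\ref{thm:atoms}). So the two assumptions questioned in \cite{tullii} can each be relaxed, but not together.
\end{itemize}

Section~\ref{sec:prelim} gives the model and explains the difficulty. Section~\ref{sec:approach} describes our approach, and Section~\ref{sec:main} gives the algorithm and its guarantee. Section~\ref{sec:atoms} treats noise with atoms. Complete proofs are in the appendix.

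\section{Preliminaries}\label{sec:prelim}

\subsection{Model and Notations}

In round $t\le T$ the seller sees a context $x_t\in\mathbb R^d$ and posts a price $p_t$. She observes $o_t=\one\{p_t\le y_t\}$ and earns $p_to_t$, where
\[
y_t=g(x_t)+\xi_t,\qquad g(x)=x^\top\theta .
\]
A hidden Markov chain $(s_t)$ on $K$ regimes has transition matrix $P$, stationary law $\nu$ and an arbitrary initial law. Given the chain, the $\xi_t$ are independent, and $\xi_t$ has c.d.f.\ $F_{s_t}$. The parameter $\theta$, the matrix $P$, the c.d.f.s $F_1,\dots,F_K$ and the law of the contexts are all unknown.

Let $V_T^*$ be the supremum of the expected revenue over all policies that receive the same observations but know the instance. The regret is
\[
R_T=V_T^*-\E\sum_{t\le T}p_to_t .
\]
When $F_1=\dots=F_K$, this is the usual expected regret.

\paragraph{Notations.} We write $D_s=1-F_s$, and $\E_\nu,\PP_\nu$ for the stationary process. Norms are Euclidean, and Frobenius for matrices. The letter $C$ denotes constants that depend only on $d$, $K$ and the parameters $c_x,L,\kappa$ below. We write $a\lesssim b$ for $a\le C(\log T/\sigma_0)^Cb$, where $\sigma_0\in(0,1]$ is an input of the algorithm and $T\ge3$.

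\subsection{Assumptions}

\begin{assumption}\label{a:x}
The contexts are i.i.d.\ and independent of $(s_t,\xi_t)_t$. They satisfy $\|x_t\|\le1$ and $\E[x_tx_t^\top]\succeq c_x\Id$ with $c_x>0$. Moreover $\|\theta\|\le1$.
\end{assumption}

Unlike \cite{tullii}, we do not allow adversarial contexts. The benchmark now weighs information against future revenue, so it needs a law for future contexts.

\begin{assumption}\label{a:noise}
Each $F_s$ is supported in $[-1,1]$ and is $L$-Lipschitz, and $\E_\nu\xi_t=0$.
\end{assumption}

\begin{assumption}\label{a:mix}
All entries of $P$ are at least $\kappa$, for some $\kappa\in(0,1/2]$.
\end{assumption}

Assumption~\ref{a:noise} is that of \cite{tullii}, applied to each regime. Only the overall mean is zero, so regimes may have different means. Assumption~\ref{a:mix} is also made in \cite{zhou}. We do not require $P$ to be invertible or the $F_s$ to be linearly independent.

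Our bound involves one more quantity. For $u,v\in[-2,2]^K$ let
\[
\Gamma(u,v)=\PP_\nu\big(\xi_i\ge u_i\text{ and }\xi_{K+i}\ge v_i\text{ for all }i\le K\big).
\]
Conditioning on $s_{K+1}$ shows that this kernel has some rank $r\le K$. Let $\sigma$ be the supremum of $|\det(\Gamma(u^i,v^j))_{i,j\le r}|$ over all choices with $u^1=v^1=(-2,\dots,-2)$. A nonzero row extends to a basis of rows, and likewise for columns. Hence \emph{$\sigma>0$ for every instance}. For independent noise, $r=\sigma=1$.

\subsection{Information Sharing with Dependent Noise}\label{sec:why}

This subsection is only motivation. Consider two equally likely regimes that rarely switch, with valuations near $1/2$ in one and near $1$ in the other. A fixed price earns about $1/2$ per round, while tracking the regime earns about $3/4$. Ignoring the dependence thus costs linear regret.

Let $\epsilon=T^{-1/3}$. With independent noise, one must learn one number $D(\delta)$ for each of about $1/\epsilon$ increments $\delta=p-g(x)$. This takes $\epsilon^{-2}$ sales attempts per increment, and they are nearly free when the increment is nearly optimal. With regimes, one needs the vector $(D_s(\delta))_s$. A sale reflects only an average of its entries, whose weights depend on the unknown demand at earlier prices.

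\paragraph{Two approaches that fall short.} One can separate the entries by placing $\delta$ between informative prices. Such a \emph{probe} costs a constant. Estimating everything to accuracy $\eta$ in this way gives regret $\eta^{-3}+\eta T$, which is at best $T^{3/4}$.

Alternatively, one can spend $\epsilon^{-2}$ probes, smooth the estimates to accuracy $\epsilon^{2/3}$, and linearize the model around them. This gives a linear problem of dimension $1/\epsilon$, misspecified by $\epsilon^{4/3}$. But regression may amplify misspecification by the square root of the dimension \cite{lsw}. The resulting guarantee is $\epsilon^{5/6}$, whereas we need $\epsilon$.

\section{Algorithmic Approach}\label{sec:approach}

\subsection{Outline of the Algorithm}

\paragraph{Estimation of $g$.} Uniform prices estimate $\theta$ to accuracy about $\epsilon$. The remaining error could also be amplified. We therefore add Gaussian noise of size $\epsilon$ to prices. The effect of the error is then nearly a low-degree polynomial in the context, which we include in the model.

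\paragraph{Estimation of sale probabilities.} The probability of a sale depends, up to a negligible error, on a window of $k=O(\log T)$ past rounds. It solves an equation that is multilinear in $2k+1$ matrices, and probes give almost unbiased estimates of these matrices. We use separate probes for each matrix and each increment, with no smoothing across increments. Each estimate has error $\sqrt\epsilon$, which is worse than $\epsilon^{2/3}$, but the errors are centered and independent.

Every selling round supplies the same equation for its own window. We subtract a combination of these equations that cancels the first-order error at the window of interest. What remains has size $\sqrt\epsilon\cdot\sqrt\epsilon$. It is not amplified, because the contributions of different increments are uncorrelated.

\paragraph{Elimination.} Prices cannot be judged one round at a time, so we eliminate models. The seller plays the optimal policies of surviving models in episodes of length $H=1/\epsilon$. She chooses them to cover the windows that any surviving policy visits.

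\subsection{A First Bound on the Regret}

\begin{claim}[Informal]\label{claim}
Suppose that a phase with about $I$ episodes uses about $H^2$ probes. Suppose that it estimates sale probabilities to accuracy $H/I+\epsilon$, on average along every surviving policy. If $I$ doubles between phases, the regret is $\Ot(H^2+T/H)$.
\end{claim}

\begin{proof}[Sketch of proof]
Optimal value functions have bounded span, so the loss per round is of the order of the prediction error. The term $H/I$ costs $IH\cdot H/I=H^2$ in each of $O(\log T)$ phases. The term $\epsilon$ and the restarts cost $T/H$ in total. Appendix~\ref{app:main} gives the formal argument.
\end{proof}

\section{Lipschitz Hidden Markov Noise}\label{sec:main}

For a sufficiently large constant $C_0=C_0(d,K,c_x,L,\kappa)$, set
\[
H=\lceil T^{1/3}\rceil,\quad \epsilon=\frac1H,\quad k=\Big\lceil\frac{20\log T}{\kappa}\Big\rceil,\quad
\Lambda=\Big\lceil C_0\Big(\frac{\log T}{\sigma_0}\Big)^{C_0}\Big\rceil,\quad \cG=\epsilon\mathbb Z\cap[-1,1].
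\]
Sales data are collected in \emph{experiments}. An experiment is a run of consecutive rounds preceded by $k$ idle rounds at price $0$. Posted prices are clipped to $[-2,2]$, which almost surely changes no outcome. The algorithm stops at time $T$. If an instruction cannot be carried out, it posts $0$ from then on.

\paragraph{Step 1: valuations.} Run $\Lambda^3H^2$ one-round experiments with prices uniform on $[-2,2]$. Regress $4o_t-2$ on $x_t$ and project the result on the unit ball. This gives $\widehat\theta$ and $\widehat g(x)=x^\top\widehat\theta$.

\paragraph{Step 2: letters.} The \emph{symbol} $\chi_t$ is $\widehat g(x_t)$ rounded to $\cG$, except that with probability $\epsilon$ it is uniform on $\cG$. Its law $\mu$ satisfies $\mu\ge\epsilon^2/3$. To \emph{play} $\delta\in\cG$ is to post $\widehat g(x_t)+\delta+\epsilon Z_t$, with $Z_t$ standard Gaussian. The recorded bit $b_t$ is $o_t$, flipped with probability $\epsilon$. The \emph{letter} of the round is $\ell_t=(\chi_t,\delta_t,b_t)$.

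Record $\Lambda^2H^2$ fresh pairs $(x_t,\chi_t)$, and let $\bar\mu$ be the empirical law of the symbols. Each monomial in $x$ of degree at most $k$ defines a function of $\chi$, namely its average over the recorded pairs with symbol $\chi$. Let $\Psi$ be the span of these functions. It contains the constants and has dimension at most $(k+1)^d$. Let the vector $\psi(\chi)$ list the values of an orthonormal basis of $\Psi$ in $L^2(\bar\mu)$.

\paragraph{Step 3: tests and probes.} For a word $w=f_1\cdots f_n$ of functions with values in $[0,1]$, let $m(w)=\E_\nu\prod_i f_i(\xi_i)$. We identify the letter $(\chi,\delta,b)$ with the function
\[
\xi\mapsto\PP(b_t=b\mid\chi_t=\chi,\ \delta_t=\delta,\ \xi_t=\xi).
\]
To run a \emph{test} $u\in(\Lambda^{-1}\mathbb Z\cap[-2,2])^K$, post $\widehat g(x_t)+u_i$ in the $i$-th of $K$ successive rounds. The test passes if all $K$ items sell. We identify it with the word of functions $\xi\mapsto\PP_x(g(x)+\xi\ge\widehat g(x)+u_i)$.

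Estimate $m(uv)$ for every pair of tests, using $\Lambda^2$ experiments each. Among square submatrices of order at most $K$ whose first row and column are indexed by $(-2,\dots,-2)$, select a largest one whose estimated determinant is at least $\sigma_0/2$ in absolute value. With high probability its order is $r$. Call its tests $u^1,\dots,u^r$ and $v^1,\dots,v^r$, and put
\[
\Sigma=\big(m(u^iv^j)\big)_{i,j},\qquad S(w)=\big(m(u^iwv^j)\big)_{i,j}.
\]
A \emph{probe} of $\delta$ is an experiment that draws $i,j$ uniformly, runs $u^i$, plays $\delta$, and runs $v^j$. It returns the middle letter and a matrix $Y$, equal to $r^2e_ie_j^\top$ if both tests pass and to $0$ otherwise. Given the symbol $\chi$, the mean of $Y\one\{b_t=b\}$ is $S(\chi,\delta,b)$.

Make $\Lambda^2H$ probes of each $\delta$. Let $\bar S(\chi,\delta,b)$ be the average of $Y\one\{b_t=b\}$ over all of them, so that it does not depend on $\chi$. Estimate each entry of $\Sigma$ from $\Lambda^2H$ new experiments, giving $\bar\Sigma$. Define
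\[
\bar m(\ell_1\cdots\ell_n)=\big(\bar S(\ell_1)\bar\Sigma^{-1}\bar S(\ell_2)\cdots\bar\Sigma^{-1}\bar S(\ell_n)\big)_{11}.
\]

\paragraph{Step 4: models.} A \emph{model} $M$ consists of a law $\mu_M$ on $\cG$, a $K\times K$ transition matrix with entries at least $\kappa$, and a probability in $[\epsilon,1-\epsilon]$ that $b=1$ for each regime and each $(\chi,\delta)$. For a word $w$ of letters, $m_M(w)$ is the stationary probability of its bits when its symbols and increments are fixed. The true model $M^*$ has $\mu_{M^*}=\mu$ and $m_{M^*}=m$. Let $\cM_0$ be the set of models such that
\begin{equation}\label{eq:M0}
\Big|\frac{\mu_M(\chi)}{\bar\mu(\chi)}-1\Big|\le\sqrt{\frac{\epsilon^2}{\Lambda\bar\mu(\chi)}},\qquad
\Big|\frac{m_M(\ell_1\cdots\ell_n)}{\bar m(\ell_1\cdots\ell_n)}-1\Big|\le\sum_{i\le n}\sqrt{\frac{\epsilon}{\Lambda\bar m(\ell_i)}}
\end{equation}
for all symbols and all words with $n\le k+1$. Fix any $\bar M\in\cM_0$.

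An \emph{episode} is an experiment of $H$ rounds in which a deterministic policy $\pi$ chooses $\delta_t$ from $\chi_t$ and the earlier letters of the episode. Its value in $M$, from a stationary start, is
\[
J_M(\pi)=\epsilon\,\E_{M,\pi}\sum_{t\le H}(\chi_t+\delta_t)b_t.
\]
Let $\pi_M$ be an optimal policy given by backward induction, and let $J_M=J_M(\pi_M)$.

A \emph{window} is a triple $z=(w,\chi,\delta)$, where $w=\ell_1\cdots\ell_k$. Round $t>k$ of an episode has the window $z_t=(\ell_{t-k}\cdots\ell_{t-1},\chi_t,\delta_t)$. We write
\[
q_M(z)=\frac{m_M(w\,(\chi,\delta,1))}{m_M(w)},\quad q=q_{M^*},\quad\bar q=q_{\bar M},\quad
\Av_{M,\pi}[f]=\epsilon\,\E_{M,\pi}\sum_{t=k+1}^Hf(z_t).
\]

\paragraph{Step 5: features.} Rare symbols and rare outcomes are estimated less accurately. We account for this through
\[
\omega(\chi)=\|\psi(\chi)\|^2+\frac{\epsilon}{\bar\mu(\chi)},\qquad
\rho(\chi,\delta,b)=\frac{2\omega(\chi)}{\bar m(\chi,\delta,b)},\qquad
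\rho(z)=\omega(\chi)+\sum_{i\le k}\rho(\ell_i).
\]
A window is \emph{regular} if $\epsilon\rho(z)\le1/\Lambda$.

A \emph{parameter} $\vartheta=(\vartheta_1,\dots,\vartheta_{2k+1})$ has two kinds of blocks. An even block is an $r\times r$ matrix. An odd block maps letters to $r\times r$ matrices whose entries, as functions of $\chi$, lie in $\Psi$. Coordinates in the basis $\psi$ make $\vartheta$ a Euclidean vector of dimension $\lesssim H$. For a window $z$ and $i\le k$, define the factors
\[
X_{2i-1}=\frac{\vartheta_{2i-1}(\ell_i)}{\bar m(\ell_i)},\qquad X_{2i}=\vartheta_{2i},\qquad
X_{2k+1}=\big[\vartheta_{2k+1}(\chi,\delta,1)e_1\ \ \vartheta_{2k+1}(\chi,\delta,0)e_1\big].
\]
We write $X_j(z;\vartheta)$ when the arguments matter. For $b\in[0,1]$ let
\begin{equation}\label{eq:h}
h_z(b;\vartheta)=\frac{\prod_{i\le k}\bar m(\ell_i)}{\bar m(w)\sqrt{\rho(z)}}\;e_1^\top X_1\cdots X_{2k+1}\binom{1-b}{-b}.
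\end{equation}
With $S$ in the odd blocks and any multiple of $\Sigma^{-1}$ in the even ones, this is a multiple of $q(z)-b$ (Lemma~\ref{lem:oom}). Let $\bar\vartheta$ have odd blocks $\bar S$ and even blocks $\bar\Sigma^{-1}$. The \emph{feature} of a regular window is $\phi(z)=\nabla_\vartheta h_z(\bar q(z);\bar\vartheta)$. Other windows have $\phi(z)=0$.

\paragraph{Step 6: trials.} Each phase of Algorithm~\ref{alg} computes policies $\pi_1,\dots,\pi_I$, weight functions $\tau_1,\dots,\tau_I$ and a matrix $V$. It then runs $\Lambda$ \emph{trials}, each in three parts.

First, run $k$ \emph{batches}. A batch consists of one episode of each $\pi_i$.

Second, make probes. Summing over all rounds of these episodes, let
\[
N_\delta=\Big\lceil H+\epsilon\sum_t\rho(\ell_t)\one\{\delta_t=\delta\}\Big\rceil,\qquad N=\sum_\delta N_\delta.
\]
For each odd $j$ and each $\delta$, request $N_\delta$ new probes of $\delta$ with symbols $\chi^{(n)}$ drawn independently from $\bar\mu$. Requests are served by repeated attempts. An attempt runs the first test and looks at the middle symbol. It serves a pending request for that symbol if there is one, and is discarded otherwise. Set
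\[
\widetilde\vartheta_j(\chi,\delta,b)=\frac1{N_\delta}\sum_{n\le N_\delta}\langle\psi(\chi),\psi(\chi^{(n)})\rangle\,Y^{(n)}\one\{b^{(n)}=b\}.
\]
For each even $j$, estimate every entry of $\Sigma$ from its own $N$ new experiments. Call the result $\widetilde\Sigma$ and set $\widetilde\vartheta_j=\adj(\widetilde\Sigma)/\det\bar\Sigma$. We use the adjugate because, unlike the inverse, it is unbiased when the entries are independent.

Third, estimate $q(z)$ for each regular window $z$. Start from $\ba_0=\phi(z)$. For $l=1,\dots,k$, give the weight $c_t$ to each round $t$ that has a window in episode $i$ of batch $l$, and update:
\begin{equation}\label{eq:weights}
c_t=\frac\epsilon4\,\tau_i(z_t)\,\phi(z_t)^\top V^{-1}\ba_{l-1},\qquad
\ba_l=\ba_{l-1}-\frac14V^{-1}\ba_{l-1}-\sum_{t\in\text{batch }l}c_t\phi(z_t).
\end{equation}
The trial outputs
\begin{equation}\label{eq:est}
\widetilde q(z)=\bar q(z)+\sqrt{\rho(z)}\,\Big[h_z(\bar q(z);\widetilde\vartheta)-\sum_tc_t\,h_{z_t}(b_t;\widetilde\vartheta)\Big].
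\end{equation}

\begin{algorithm}[t]
\caption{Valuation Approximation, Probing and Model Elimination}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input}: $T$, $K$, $c_x$, $L$, $\kappa$, $\sigma_0$.
\State \textbf{Initialize}: carry out Steps 1--5 and set $\cM\gets\cM_0$.
\For{$I=H,2H,4H,\dots$}
\State $V_0\gets\Id$
\For{$i=1,\dots,I$} \Comment{Design; no price is posted}
\State $\lambda_i(z)\gets\phi(z)^\top V_{i-1}^{-1}\phi(z)$ and $\tau_i(z)\gets1/\max(1,\lambda_i(z))$
\State Choose $\pi_i\in\{\pi_M:M\in\cM\}$ maximizing $\Av_{\bar M,\pi_i}[1\wedge\lambda_i]$
\State $V_i\gets V_{i-1}+\Av_{\bar M,\pi_i}[\tau_i\phi\phi^\top]$
\EndFor
\State $V\gets V_I$ and $\lambda(z)\gets\phi(z)^\top V^{-1}\phi(z)$
\State Run $\Lambda$ trials, and let $\widehat q(z)$ be the median of their outputs \eqref{eq:est}
\State Let $\widehat\mu$ be the empirical law of the symbols in their episodes
\State Keep the $M\in\cM$ such that $\|\mu_M-\widehat\mu\|_1\le\Lambda/\sqrt I$ and, for all regular $z$,
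\Statex \hspace{5em}$|q_M(z)-\widehat q(z)|\le\Lambda(\lambda(z)+\epsilon\rho(z))$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Under Assumptions \ref{a:x}, \ref{a:noise} and \ref{a:mix}, on every instance with $\sigma\ge\sigma_0$, Algorithm~\ref{alg} satisfies
\[
R_T\le C\Big(\frac{\log T}{\sigma_0}\Big)^{C}\,T^{2/3},
\]
where $C$ depends only on $d,K,c_x,L,\kappa$. In particular, with $\sigma_0=1/\log T$, the regret on every instance is at most $C(\log T)^{2C}T^{2/3}$ once $T\ge e^{1/\sigma}$.
\end{theorem}

\begin{proof}[Sketch of proof (see Appendix~\ref{app:main} for the full proof)]
We check the hypothesis of Claim~\ref{claim}. The models in $\cM_0$ give comparable laws to a whole episode, so a design computed in $\bar M$ is also good in $M^*$. It makes $1\wedge\lambda$ of order $H/I$ on average. The weights \eqref{eq:weights} nearly reproduce $\phi(z)$, and $\sum_tc_t^2$ is of order $\epsilon\lambda(z)$. This cancels the first-order probe noise in \eqref{eq:est}. Because each increment is probed in proportion to its use, the higher-order noise is no larger than the sampling noise of the bits $b_t$. The error of $\widetilde q(z)$ is therefore of order $\lambda(z)+\epsilon\rho(z)$, and $\rho$ has mean $\lesssim1$.
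\end{proof}

The exponent cannot be improved. Independent noise is a special case with $\sigma=1$. For it, every algorithm has worst-case regret $\Omega(T^{2/3})$ when $L$ is a large enough constant \cite{xw22}, even with a constant context and centered bounded noise \cite[Section 5.2]{gong26}.

\section{Hidden Markov Noise with Atoms}\label{sec:atoms}

For independent noise and well-conditioned random contexts, the rate $T^{2/3}$ survives without the Lipschitz assumption \cite{xw26}. Lowering a price slightly loses little revenue there. With regimes it may lose all the information that the price carries.

\begin{theorem}\label{thm:atoms}
Let $d=1$, $x_t=1$, $K=4$ and $\kappa=10^{-3}$. There is a constant $\sigma_1>0$ with the following property. For every algorithm and every $T\ge200$, some instance with $\sigma=\sigma_1$ satisfies Assumptions \ref{a:x}--\ref{a:mix}, except for Lipschitz continuity, and has $R_T\ge T/20$.
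\end{theorem}

\begin{proof}[Sketch of proof (see Appendix~\ref{app:atoms} for the full proof)]
Two regimes have almost equal valuations but lead to very different ones. An informed seller prices between the two. A learner cannot find this gap with $T$ bits.
\end{proof}

\section{Conclusions}

Hidden Markov dependence turns contextual pricing into a partially observed control problem, yet it leaves the optimal regret exponent at $2/3$. It also makes the Lipschitz assumption indispensable.

Theorem~\ref{thm:main} is a statistical result. The algorithm plans exactly in a large set of models and is not computationally efficient, and the power of the logarithm grows with $d$ and $K$. We do not know whether the dependence on $\sigma$ is necessary for fixed $K$. Other open cases are chains with forbidden transitions and nonparametric valuation functions.

\begin{thebibliography}{99}\small
\bibitem{aviv} Y. Aviv and A. Pazgal. A partially observed Markov decision process for dynamic pricing. \emph{Management Science}, 2005.
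\bibitem{cappe} O. Capp\'e, E. Moulines and T. Ryd\'en. \emph{Inference in Hidden Markov Models}. Springer, 2005.
\bibitem{chen} F. Chen, H. Wang, C. Xiong, S. Mei and Y. Bai. Lower bounds for learning in revealing POMDPs. \emph{ICML}, 2023.
\bibitem{deshpande} Y. Deshpande, L. Mackey, V. Syrgkanis and M. Taddy. Accurate inference for adaptive linear models. \emph{ICML}, 2018.
\bibitem{fan} J. Fan, Y. Guo and M. Yu. Policy optimization using semiparametric models for dynamic pricing. arXiv:2109.06368.
\bibitem{feng} Y. Feng and A. Rezaeimoghadam. Optimal contextual pricing in non-stationary environments. arXiv:2610.39803.
\bibitem{freedman} D. Freedman. On tail probabilities for martingales. \emph{Annals of Probability}, 1975.
\bibitem{gong24} X. Gong, W. You and J. Zhang. Minimax optimality in contextual dynamic pricing with general valuation models. arXiv:2406.17184.
\bibitem{gong26} X. Gong, Z. Zhang, Z. Miao and J. Zhang. Minimax-optimal semiparametric contextual dynamic pricing with multimodal revenue. arXiv:2608.03142.
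\bibitem{hsu} D. Hsu, S. Kakade and T. Zhang. A spectral algorithm for learning hidden Markov models. \emph{Journal of Computer and System Sciences}, 2012.
\bibitem{jaeger} H. Jaeger. Observable operator models for discrete stochastic time series. \emph{Neural Computation}, 2000.
\bibitem{jiang} F. Jiang and Z. Zhao. On non-stationary dynamic pricing: adaptivity and optimality. arXiv:2607.24115.
\bibitem{keller} G. Keller and S. Rady. Optimal experimentation in a changing environment. \emph{Review of Economic Studies}, 1999.
\bibitem{keskin} N. B. Keskin and M. Li. Selling quality-differentiated products in a Markovian market with unknown transition probabilities. \emph{Operations Research}, 2024.
\bibitem{kl} R. Kleinberg and T. Leighton. The value of knowing a demand curve: bounds on regret for online posted-price auctions. \emph{FOCS}, 2003.
\bibitem{lsw} T. Lattimore, C. Szepesv\'ari and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. \emph{ICML}, 2020.
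\bibitem{liu} Q. Liu, A. Chung, C. Szepesv\'ari and C. Jin. When is partially observable reinforcement learning not scary? \emph{COLT}, 2022.
\bibitem{newey} W. Newey and J. Robins. Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.
\bibitem{platzman} L. Platzman. Optimal infinite-horizon undiscounted control of finite probabilistic systems. \emph{SIAM Journal on Control and Optimization}, 1980.
\bibitem{russo} A. Russo, A. M. Metelli and M. Restelli. Achieving $\Ot(\sqrt T)$ regret in average-reward POMDPs with known observation models. \emph{AISTATS}, 2025.
\bibitem{tullii} M. Tullii, S. Gaucher, N. Merlis and V. Perchet. Improved algorithms for contextual dynamic pricing. \emph{NeurIPS}, 2024. arXiv:2406.11316.
\bibitem{xw22} J. Xu and Y.-X. Wang. Towards agnostic feature-based dynamic pricing: linear policies vs linear valuation with unknown noise. \emph{AISTATS}, 2022.
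\bibitem{xw26} J. Xu and Y.-X. Wang. Optimal contextual pricing under agnostic non-Lipschitz demand. arXiv:2605.05609.
\bibitem{zanette} A. Zanette, K. Dong, J. Lee and E. Brunskill. Design of experiments for stochastic contextual linear bandits. \emph{NeurIPS}, 2021.
\bibitem{zhou} X. Zhou, Y. Xiong, N. Chen and X. Gao. Regime switching bandits. \emph{NeurIPS}, 2021.
\bibitem{zou} J. Zou, Y. Li and Z. Zheng. Pricing today, shaping tomorrow: contextual dynamic pricing in purchase-driven evolving systems. arXiv:2611.00719.
\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Throughout the appendix, the constants in $\lesssim$ do not depend on $C_0$, which is chosen last. A quantity that is $\lesssim\Lambda^{-1/2}$ can thus be made smaller than any fixed constant. If $\Lambda>H$, then $R_T\le4T\le4\Lambda H^2$ and there is nothing to prove. We therefore assume $\Lambda\le H$.

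After $k$ idle rounds, the conditional law of the regime is within $(1-\kappa)^k\le T^{-20}$ of $\nu$ in total variation. By coupling, we may assume that every experiment starts from a fresh stationary regime. This changes the expected revenue by at most $1$.

We first state the lemmas that we need. Let $S^\circ(\cdot,\delta,b)$ be the entrywise projection of $S(\cdot,\delta,b)$ on $\Psi$ in $L^2(\bar\mu)$.

\begin{lemma}\label{lem:init}
On an event $\cE$ of probability at least $1-1/T$, determined by Steps 1--3, the following hold for every letter $\ell=(\chi,\delta,b)$.
\begin{enumerate}
\item[(a)] $\|\widehat\theta-\theta\|\le\epsilon/\Lambda$.
\item[(b)] The selected submatrix has order $r$, and $|\det\Sigma|\ge\sigma_0/4$.
\item[(c)] $|\bar\mu(\chi)-\mu(\chi)|\lesssim\epsilon\sqrt{\mu(\chi)}/\Lambda$, \ $\|\bar S(\ell)-S(\ell)\|\lesssim\sqrt{\epsilon\,m(\ell)}/\Lambda$, \ and $\|\bar\Sigma-\Sigma\|\lesssim\sqrt\epsilon/\Lambda$.
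\item[(d)] $\|S^\circ(\ell)-S(\ell)\|\lesssim\epsilon^{3/2}\sqrt{\omega(\chi)}$.
\end{enumerate}
\end{lemma}

From now on we condition on Steps 1--3 and assume $\cE$. We have $m(\ell)=S(\ell)_{11}\ge\epsilon$ and $\mu\ge\epsilon^2/3$. So (c) puts $\bar m(\ell)/m(\ell)$ and $\bar\mu/\mu$ in $[1/2,2]$. Since $\Psi$ contains the constants, $\|\psi(\chi)\|\ge1$, and hence $\rho(\ell)\ge\omega(\chi)\ge1$.

\begin{lemma}\label{lem:change}
We have $M^*\in\cM_0$. For all $M,M'\in\cM_0$ and every policy $\pi$:
\begin{enumerate}
\item[(a)] $\E_{M,\pi}\,\rho(\ell_t)\lesssim1$ for every $t$, and so $\Av_{M,\pi}[\rho]\lesssim1$;
\item[(b)] $\E_{M,\pi}f\le2\E_{M',\pi}f+T^{-8}$ for every $[0,1]$-valued function $f$ of the episode.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:plan}
We have $V_T^*\le TJ_{M^*}+C\epsilon T$. Moreover, for all models $M,M'$,
\[
|J_M-J_{M'}(\pi_M)|\le C\big(k\epsilon+\|\mu_M-\mu_{M'}\|_1+\Av_{M',\pi_M}[\,|q_M-q_{M'}|\,]\big).
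\]
\end{lemma}

A phase with $I>H$ starts only if $IH/2\le T$. So we need only consider $I\le2H^2$. The next three lemmas concern one such phase, run to completion, conditionally on the past.

\begin{lemma}\label{lem:design}
For all $M\in\cM$ and $M'\in\cM_0$, $\Av_{M',\pi_M}[1\wedge\lambda]\lesssim H/I$.
\end{lemma}

\begin{lemma}\label{lem:key}
In each trial, $\E|\widetilde q(z)-q(z)|\lesssim\lambda(z)+\epsilon\rho(z)$ for every regular window $z$.
\end{lemma}

\begin{lemma}\label{lem:cost}
The second part of a trial takes $\lesssim H^2$ rounds in expectation.
\end{lemma}

We now prove the theorem. By Lemma~\ref{lem:key} and Markov's inequality, a trial errs at $z$ by more than $\Lambda(\lambda(z)+\epsilon\rho(z))$ with probability at most $1/4$. The median of the $\Lambda$ independent trials does so with probability at most $e^{-\Lambda/8}$. There are at most $T^{Ck}$ windows. Also, $\widehat\mu$ uses at least $IH$ independent symbols from a set of size $2H+1$, so $\|\widehat\mu-\mu\|_1\lesssim I^{-1/2}$ with probability at least $1-T^{-3}$. Thus $M^*$ survives each phase with probability at least $1-T^{-2}$. The failures of these events and of $\cE$ add at most $C$ to the regret.

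Suppose that $M^*$ and $M$ both survive the phase with parameter $I$. Then
\[
|q_M(z)-q(z)|\le2\Lambda\big(1\wedge\lambda(z)+\epsilon\rho(z)\big)
\]
for every window, because the right side exceeds $1$ when $z$ is not regular or $\lambda(z)>1$. Also $\|\mu_M-\mu\|_1\le2\Lambda/\sqrt I\le\Lambda(H/I+\epsilon)$. Since $J_M\ge J_M(\pi_{M^*})$, Lemmas \ref{lem:change}(a), \ref{lem:plan} and \ref{lem:design} give
\begin{equation}\label{eq:gap}
J_{M^*}-J_{M^*}(\pi_M)\le\big[J_{M^*}-J_M(\pi_{M^*})\big]+\big[J_M-J_{M^*}(\pi_M)\big]\lesssim\Lambda(H/I+\epsilon).
\end{equation}
So every policy played in the phase with parameter $I$ has gap $\lesssim\Lambda(H/I+\epsilon)$. This follows from \eqref{eq:gap} for the previous phase, and is trivial when $I=H$.

Finally, compare the revenue with $J_{M^*}$ per round. An episode of $\pi$ has expected revenue at least $HJ_{M^*}(\pi)-C$. Indeed, the rounding and replacement of symbols, the Gaussian term and the flips each cost at most $C\epsilon$ per round, and clipping costs nothing. A phase has $\Lambda kI$ episodes, so the terms $H/I$ cost $\lesssim\Lambda^2H^2$ per phase. There are at most $C\log T$ phases. The terms $\epsilon$, the losses $C$ and the idle rounds before episodes cost $\lesssim\Lambda\epsilon T$ in total. An unfinished last episode costs at most $CH$.

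Every other round costs at most $4$. Steps 1--3 take $\lesssim\Lambda^3H^2+\Lambda^{2K+2}$ rounds. By Lemma~\ref{lem:cost}, the probing in all trials takes $\lesssim\Lambda H^2$ rounds in expectation. With the first part of Lemma~\ref{lem:plan} and $\epsilon T\le H^2$, we obtain
\[
R_T\lesssim\Lambda^3H^2+\Lambda^{2K+2}.
\]
Substituting the values of $\Lambda$ and $H$ proves the theorem. \qed

\section{Proof of Theorem \ref{thm:atoms}}\label{app:atoms}

The regimes are $A_0,A_1,B_0,B_1$, with deterministic valuations $u-\eta$, $u+\eta$, $1/2$ and $1$. With probability $4\kappa$ the chain \emph{jumps} to a uniform regime. Otherwise $A_i$ moves to $B_i$, and $B_i$ moves to $A_0$ or $A_1$ with equal probabilities. The uniform law is stationary, and we start from it. Let $\theta$ be the mean valuation. Draw $u$ uniformly from $4^T$ equally spaced points of $[0.005,0.015]$, and let $\eta$ be a third of their spacing. The values taken by $\Gamma$ depend only on the order of the four valuations, so $\sigma$ does not depend on $u$ or $T$.

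An informed seller can repeat the following cycle. She posts $u$. She then posts $1$ if it sold and $1/2$ if not. If this second offer is refused, she idles for one round. A cycle that starts in $A_0$ or $A_1$ and has no jump collects the full valuation of its $B$ round. After any cycle with no jump, the next one starts in $A_0$ or $A_1$. Each jump thus spoils at most two cycles, or six rounds, and
\[
V_T^*\ge(3/8-24\kappa)T-6=0.351\,T-6.
\]

Now fix the random seed of the algorithm. Over all histories it can post fewer than $2^T$ distinct prices. With probability at least $1-2^{-T}$ over $u$, none lies in $[u-\eta,u+\eta]$. In that case $A_0$ and $A_1$ always give the same outcome. Given $s_t\in\{B_0,B_1\}$ and the earlier outcomes, the two regimes are then equally likely, so any price earns at most $1/2$ in expectation. An $A$ round earns at most $0.02$. Averaging over $u$ and the seed, the revenue is at most $0.26\,T+1$. Some $u$ therefore has $R_T\ge0.091\,T-7\ge T/20$. \qed

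\section{Proofs of the Auxiliary Lemmas}

\subsection{Two Standard Facts}

\begin{lemma}\label{lem:filter}
For every model $M$, words $w,w'$ of letters, and letter $\ell$,
\[
\kappa\le\frac{m_M(w'w)}{m_M(w')m_M(w)}\le\frac1\kappa,\qquad\text{and}\qquad
\Big|\frac{m_M(w'w\ell)}{m_M(w'w)}-\frac{m_M(w\ell)}{m_M(w)}\Big|\le T^{-20}\ \text{ if }|w|=k.
\]
\end{lemma}

\begin{proof}
The stationary law and the law of the next regime given $w'$ both have entries in $[\kappa,1]$. This gives the first claim.

For the second, let $P$ be the transition matrix of $M$. Given $w$, the $k+1$ regimes that underlie $w\ell$ form a Markov chain. Its kernels have the form $P_{ij}\beta_j/\sum_{j'}P_{ij'}\beta_{j'}$, where $\beta$ is the likelihood of the remaining letters of $w$. They do not depend on the initial law, and they are at least $\kappa\beta_j/\sum_{j'}\beta_{j'}$. Each therefore contracts total variation by a factor $1-\kappa$.
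\end{proof}

\begin{lemma}\label{lem:oom}
The matrix $(m(ww'))_{w,w'}$, indexed by all words of functions, has rank $r$. If $\Sigma$ has order $r$ and is invertible, then $S(ww')=S(w)\Sigma^{-1}S(w')$.
\end{lemma}

\begin{proof}
Let $A(f)=\operatorname{diag}(\int f\,dF_s)_s\,P$, extended multiplicatively to words, so that $m(w)=\nu^\top A(w)\one$. If a vector $c$ is orthogonal to $(D_s(u))_s$ for all $u\in[-2,2]$, then $\sum_sc_s\,dF_s=0$. Hence each $A(f)$ is a linear combination of matrices of threshold functions.

Let $\mathcal R_n$ be the span of the vectors $A(w)\one$ with $|w|=n$. These spaces increase with $n$, since $A(1)\one=\one$. Moreover $\mathcal R_{n+1}$ is spanned by the images $A(f)\mathcal R_n$, so the sequence is constant as soon as two terms agree. It is thus constant from $n=K$ on. The same holds for the vectors $\nu^\top A(w)$. The full matrix therefore has the rank of $\Gamma$.

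In a matrix of rank $r$, the Schur complement of an invertible $r\times r$ submatrix vanishes. Applying this to the rows $u^iw$ and the columns $w'v^j$ gives the identity.
\end{proof}

\subsection{Proof of Lemma \ref{lem:init}}

We use Hoeffding's and Bernstein's inequalities, with a union bound over at most $T^C$ events.

(a) We have $\E[4o_t-2\mid x_t]=x_t^\top\theta$. With $n=\Lambda^3H^2$ samples, the empirical second moment of $x_t$ is at least $(c_x/2)\Id$. The empirical mean of $x_t(4o_t-2-x_t^\top\theta)$ has norm $\lesssim n^{-1/2}$. So the error is $\lesssim\epsilon\Lambda^{-3/2}$. In particular the test $(-2,\dots,-2)$ always passes. By stationarity,
\begin{equation}\label{eq:Sm}
0\le S(w)_{ij}\le S(w)_{11}=m(w).
\end{equation}

(b) Rounding thresholds to the grid and replacing $g$ by $\widehat g$ change a value of $\Gamma$ by at most $C/\Lambda$. The sampling errors are $\lesssim1/\Lambda$. Determinants of order at most $K$ are $C$-Lipschitz on matrices with entries in $[0,1]$. So some admissible submatrix of order $r$ passes the threshold, and any submatrix that passes has $|\det\Sigma|\ge\sigma_0/4$. By Lemma~\ref{lem:oom}, no larger one passes.

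(c) By (a) and Lipschitz continuity, $S(\chi,\delta,b)$ varies with $\chi$ by at most $C\epsilon/\Lambda$. Given $\chi$, the second moment of $\|Y\|\one\{b_t=b\}$ is at most $r^4m(\ell)$. The three bounds now follow from Bernstein's inequality, using $m(\ell)\ge\epsilon$ and $\mu\ge\epsilon^2/3$.

(d) Let $\eta(x)=(\widehat g(x)-g(x))/\epsilon$. This is linear in $x$, and $|\eta|\le1/2$. In regime $s$, the probability that $b=1$ given $(\chi,\delta)$ is
\[
\epsilon+(1-2\epsilon)\,\E[G(\eta(x))\mid\chi],\qquad G(\eta)=\E\,D_s(\delta+\epsilon\eta+\epsilon Z).
\]
The $(n-1)$-th derivative of the Gaussian density has $L^1$ norm at most $\sqrt{(n-1)!}$, which is the $L^2$ norm of the corresponding Hermite polynomial. Hence $|G^{(n)}|\le L\epsilon\sqrt{(n-1)!}$ for $n\ge1$. It follows that
\[
\Big|G(\eta)-G(0)-\sum_{n=1}^ka_n\eta^n\Big|\le L\epsilon^2,\qquad\text{with }|a_n|\le L\epsilon.
\]
Replace each $\E[\eta^n\mid\chi]$ by the average of $\eta^n$ over the $\Lambda^2H^2\bar\mu(\chi)$ recorded pairs with symbol $\chi$. As a function of $\chi$, this average lies in $\Psi$. By Hoeffding's inequality, conditionally on the symbols, its error is $\lesssim\epsilon/\sqrt{\bar\mu(\chi)}$.

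Each entry of $S(\ell)$ is a linear combination of the $K$ probabilities of the bit, with fixed coefficients in $[0,1]$. So it differs from an element of $\Psi$ by a function $e$ with $|e(\chi)|\lesssim\epsilon^2/\sqrt{\bar\mu(\chi)}$. Then $\|e\|_{L^2(\bar\mu)}\lesssim\epsilon^{3/2}$, and the projection of $e$ is $\lesssim\epsilon^{3/2}\|\psi(\chi)\|$ at $\chi$. Both $e$ and its projection are $\lesssim\epsilon^{3/2}\sqrt{\omega(\chi)}$. \qed

\subsection{Proof of Lemma \ref{lem:change}}

We start by showing that errors do not grow along a product.

\begin{lemma}\label{lem:subst}
There is $B$ with $1\le B\lesssim1$ such that the following holds for every word $w=\ell_1\cdots\ell_n$. In the product $S(\ell_1)\Sigma^{-1}\cdots\Sigma^{-1}S(\ell_n)$, replace the factors at the positions $j\in\cJ$: a factor $S(\ell_i)$ by $m(\ell_i)E_j$, and a factor $\Sigma^{-1}$ by $E_j$. The new product has norm at most $B^{|\cJ|+1}m(w)\prod_{j\in\cJ}\|E_j\|$.
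\end{lemma}

\begin{proof}
The other factors form at most $|\cJ|+1$ runs. By Lemma~\ref{lem:oom}, a run is either $\Sigma^{-1}$ alone, or $S(w')$ for a subword $w'$, possibly with $\Sigma^{-1}$ at either end. By \eqref{eq:Sm} and $\|\Sigma^{-1}\|\lesssim1$, its norm is $\lesssim m(w')$, where the empty word has $m=1$. These subwords and the replaced letters split $w$ into at most $2|\cJ|+1$ pieces. By Lemma~\ref{lem:filter}, the product of their values of $m$ is at most $\kappa^{-2|\cJ|}m(w)$.
\end{proof}

Write each factor of $\bar m(w)$ as the true factor plus an error, and expand. For $n\le k+1$, Lemmas \ref{lem:init}(c) and \ref{lem:subst} give
\[
\Big|\frac{\bar m(w)}{m(w)}-1\Big|\le B\Big[\prod_j(1+B\|E_j\|)-1\Big]\lesssim\frac1\Lambda\sum_{i\le n}\sqrt{\frac{\epsilon}{\bar m(\ell_i)}}.
\]
The last step holds because $\sum_jB\|E_j\|\lesssim1/\Lambda$. Together with Lemma~\ref{lem:init}(c), this shows that $M^*\in\cM_0$. Note also that the right sides of \eqref{eq:M0} are $\lesssim\Lambda^{-1/2}$.

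(a) Under $M$, the conditional probability of $(\chi_t,b_t)=(\chi,b)$ given the past is at most $\mu_M(\chi)m_M(\ell)/\kappa\le C\bar\mu(\chi)\bar m(\ell)$. Here $\ell$ is the letter that results under $\pi$. So the conditional mean of $\rho(\ell_t)$ is at most $C\sum_\chi\bar\mu(\chi)\omega(\chi)\le C(\dim\Psi+3)$.

(b) Work under $(M,\pi)$, and put $\zeta_t^2=\epsilon/\bar m(\ell_t)+\epsilon^2/\bar\mu(\chi_t)$. Then $\epsilon/2\le\zeta_t^2\le8$. As in (a), the conditional mean of $\zeta_t^2$ is at most $C\epsilon$. Hence $\E\exp(\sum_t\zeta_t^2)\le(1+C\epsilon)^H\le C$. So $\sum_t\zeta_t^2\le C\log T$, except with probability $T^{-9}$.

Let $1+\Delta_t$ be the conditional probability of $\ell_t$ under $M'$ divided by that under $M$. The $\Delta_t$ are martingale differences. By \eqref{eq:M0} and Lemma~\ref{lem:filter},
\[
|\Delta_t|\le C\Lambda^{-1/2}\sum_{i=\max(1,t-k)}^t\zeta_i\lesssim\Lambda^{-1/2}.
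\]
Truncating the history to $k$ letters causes a relative error of at most $T^{-20}/\epsilon$, which this bound absorbs. On the event above, $\sum_t\Delta_t^2$ and the sum of conditional variances are both $\lesssim1/\Lambda$.

Freedman's inequality \cite{freedman} applies to martingale differences bounded by $c$. It states that their sum is at most $-x$, while the sum of their conditional variances is at most $v$, with probability at most $\exp(-x^2/(2v+2cx/3))$. Take $x=1/4$. Outside an event of probability $2T^{-9}$, we get
\[
\sum_t\log(1+\Delta_t)\ge\sum_t(\Delta_t-\Delta_t^2)\ge-1/2.
\]
There, the likelihood ratio of $M'$ to $M$ is at least $1/2$. This proves (b). \qed

\subsection{Proof of Lemma \ref{lem:plan}}

In the original problem it suffices to use prices $g(x)+u$ with $u\in[-1,1]$. Rewards then lie in $[-2,2]$, as they do in every model. In either case, let $W_n(\beta)$ be the optimal $n$-round value when the current regime has law $\beta$. It is a supremum of linear functions, hence convex.Let $\mathrm{sp}_n=\sup W_n-\inf W_n$. After one round, the belief has all entries at least $\kappa$. For any law $\beta'$, such a belief can be written as $\kappa\beta'+(1-\kappa)\beta''$ with $\beta''$ a law. By convexity, its value is at most $\inf W_n+(1-\kappa)\mathrm{sp}_n$. Bellman's equation gives $\mathrm{sp}_{n+1}\le4+(1-\kappa)\mathrm{sp}_n$, and therefore
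\begin{equation}\label{eq:span}
\mathrm{sp}_n\le4/\kappa.
\end{equation}

\emph{First claim.} Let $W_n$ refer to the original problem and $W_n'$ to $M^*$. For $D\in[0,1]^K$, let $U(\beta,D)$ be the expected value of $W_n$ at the next belief, after observing a bit that equals $1$ with probability $D_s$ in regime $s$. By convexity and \eqref{eq:span}, $W_n-\inf W_n$ is bounded and $C$-Lipschitz on beliefs with entries at least $\kappa$. Its positively homogeneous extension $\widetilde W$ is then $C$-Lipschitz on the cone that they generate. Since
\[
U(\beta,D)=\inf W_n+\widetilde W\big(P^\top\operatorname{diag}(D)\beta\big)+\widetilde W\big(P^\top\operatorname{diag}(\one-D)\beta\big),
\]
the function $U$ is $C$-Lipschitz in $D$.

With $D(u)=(D_s(u))_s$, we have $W_{n+1}(\beta)=\E\max_uQ(g(x),u)$, where
\[
Q(\gamma,u)=(\gamma+u)\langle\beta,D(u)\rangle+U(\beta,D(u)).
\]
In $M^*$, play the grid point nearest to a maximizer $u$ of $Q(\chi,\cdot)$. The probabilities of $b=1$ are within $C\epsilon$ of $D(u)$. Also $\E|\chi-g(x)|\le C\epsilon$, and $Q$ is $1$-Lipschitz in $\gamma$. By induction, $W_n'\ge W_n-Cn\epsilon$.

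Split the horizon into blocks of $H$ rounds. Given the past, any policy earns at most $\sup W_H\le W_H(\nu)+C\le HJ_{M^*}+C$ in expectation in a full block. The incomplete block changes the comparison by at most $CH\le C\epsilon T$.

\emph{Second claim.} Let $W_n$ now refer to $M$. Run $\pi_M$ in $M'$, and let $\beta_t$ be the beliefs computed with $M$. Consider the variables
\[
(\chi_t+\delta_t)b_t+W_{H-t}(\beta_{t+1})-W_{H-t+1}(\beta_t).
\]
They sum to the total reward minus $HJ_M$. Given the past, each has mean zero under the law that $M$ assigns to $(\chi_t,b_t)$, and has range at most $C$ by \eqref{eq:span}. Its conditional mean under $M'$ is thus bounded by $C$ times the total variation distance between the two conditional laws. By Lemma~\ref{lem:filter}, for $t>k$ the expected distance is at most
\[
\|\mu_M-\mu_{M'}\|_1+\E_{M',\pi_M}|q_M(z_t)-q_{M'}(z_t)|+2T^{-20}.
\]
For $t\le k$ it is at most $1$. Sum over $t$ and divide by $H$. \qed

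\subsection{Local Bounds on the Estimating Function}

Let $\vartheta^\circ$ have odd blocks $S^\circ$ and even blocks $\adj(\Sigma)/\det\bar\Sigma=\varsigma\Sigma^{-1}$. By Lemma~\ref{lem:init}, $|\varsigma-1|\lesssim\sqrt\epsilon/\Lambda$. Let $X_j^*(z)$ be the factors obtained from $\vartheta^\circ$ when $S^\circ$ is replaced by $S$. We write $\partial_jh_z$ for the gradient of \eqref{eq:h} with respect to the matrix $X_j$.

\begin{lemma}\label{lem:local}
Let $z$ be regular, and write $\rho=\rho(z)$.
\begin{enumerate}
\item[(a)] There is $\alpha(z)$ with $|\alpha(z)-1|+|\bar q(z)-q(z)|\lesssim\sqrt{\epsilon\rho}$ such that, for all $b\in[0,1]$,
\[
\big|h_z(b;\vartheta^\circ)-\alpha(z)(q(z)-b)/\sqrt\rho\,\big|\lesssim\epsilon^{3/2}\sqrt\rho.
\]
\item[(b)] Let $\vartheta$ have independent blocks with $\E\|X_j(z;\vartheta)-X_j^*(z)\|^2\lesssim\epsilon\rho$ for all $j$. Then $\E\,h_z(b;\vartheta)^2\lesssim1$ for all $b\in[0,1]$. If also $|b-\bar q(z)|\lesssim\sqrt{\epsilon\rho}$, then
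\[
\E\|\partial_jh_z(b;\vartheta)-\partial_jh_z(\bar q(z);\bar\vartheta)\|^2\lesssim\epsilon.
\]
\item[(c)] $\|\phi(z)\|^2\lesssim H$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:oom}, the value of \eqref{eq:h} at the factors $X_j^*$ is exactly $\alpha(z)(q(z)-b)/\sqrt\rho$, with $\alpha(z)=\varsigma^km(w)/\bar m(w)$. The bound on $\alpha(z)-1$ follows from \eqref{eq:M0}. So does the bound on $\bar q-q$, using $q(z)\le C\bar m(\chi,\delta,1)$ for the term that comes from the last letter.

Now replace the factors $X_j^*$ with $j\in\cJ$ by arbitrary matrices $E_j$. Apply Lemma~\ref{lem:subst} to the first $2k-1$ factors. The last two true factors have norm $\lesssim1$, and the powers of $\varsigma$ are at most $2$. After enlarging $B\lesssim1$, the absolute value of \eqref{eq:h} is at most
\begin{equation}\label{eq:multi}
\rho^{-1/2}B^{|\cJ|+1}\prod_{j\in\cJ}\|E_j\|.
\end{equation}
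By multilinearity, adding errors $E_i$ to all the factors changes $h_z$ and each $\partial_jh_z$ by at most
\[
\rho^{-1/2}B^2\Big[\prod_i(1+B\|E_i\|)-1\Big].
\]
Suppose that the errors are independent, with $L^2$ norms at most $\eta\lesssim\sqrt{\epsilon\rho}$. The bracket then has $L^2$ norm at most $(1+B\eta)^{2k+1}-1$. This is $\lesssim\eta$, because regularity gives $\eta\lesssim\Lambda^{-1/2}$.

By Lemma~\ref{lem:init}(d), the errors of $\vartheta^\circ$ are $\lesssim\epsilon^{3/2}\rho\le\sqrt{\epsilon\rho}$. This proves (a). By Lemma~\ref{lem:init}(c), the errors of $\bar\vartheta$ are $\lesssim\sqrt{\epsilon\rho}$. At the factors $X^*$, the gradient $\partial_jh_z$ is affine in $b$, with slope $\lesssim\rho^{-1/2}$ by \eqref{eq:multi}. Comparing both $\vartheta$ and $\bar\vartheta$ with $X^*$ proves (b). Finally, $\|\partial_jh_z(\bar q(z);\bar\vartheta)\|\lesssim\rho^{-1/2}$, and the linear map $\vartheta_j\mapsto X_j$ has norm at most $\rho\le H$. This proves (c).
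\end{proof}

\subsection{Proof of Lemma \ref{lem:design}}

Let $\gamma_i=\Av_{\bar M,\pi_i}[1\wedge\lambda_i]=\operatorname{tr}\big(V_{i-1}^{-1}(V_i-V_{i-1})\big)\le1$. Then $\det V_i\ge(1+\gamma_i)\det V_{i-1}$. The dimension is $\lesssim H$, and by Lemma~\ref{lem:local}(c) the eigenvalues of $V$ are $\lesssim IH$. Hence
\[
\sum_{i\le I}\gamma_i\le2\log\det V\lesssim H.
\]
Since $\lambda\le\lambda_i$, the choice of $\pi_i$ gives $\Av_{\bar M,\pi_M}[1\wedge\lambda]\le\min_i\gamma_i\lesssim H/I$ for every $M\in\cM$. Lemma~\ref{lem:change}(b) transfers this bound to $M'$. \qed

\subsection{Proof of Lemma \ref{lem:key}}

Fix a regular window $z$, and write $\lambda=\lambda(z)$ and $\rho=\rho(z)$. Each weight $c_t$ is determined before $b_t$ is observed. It vanishes unless $z_t$ is regular.

\paragraph{The weights.} Let $\ba=\phi(z)-\sum_tc_t\phi(z_t)$. We first show that
\begin{equation}\label{eq:c}
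\E\sum_tc_t^2\le C\epsilon\lambda,\qquad\E\|\ba\|^2\lesssim\lambda.
\end{equation}
For one batch, let $G_0=V^{-1}$ and
\[
G_i=\epsilon\sum_{t\in\text{episode }i}\tau_i(z_t)\,V^{-1/2}\phi(z_t)\phi(z_t)^\top V^{-1/2},\qquad G=\sum_{i=0}^IG_i.
\]
The $G_i$ are independent. They satisfy $0\preceq G_i\preceq\Id$, because $\tau_i(z')\lambda(z')\le1$ for every window $z'$. In the model $\bar M$, the mean of $G$ is $\Id$. Applying Lemma~\ref{lem:change}(b) to $v^\top G_iv$ for unit vectors $v$ gives $\frac13\Id\preceq\E G\preceq3\Id$ in the true model. By independence, $\E G^2\preceq(\E G)^2+\E G\preceq4\E G$. Therefore
\[
\E(\Id-G/4)^2\preceq\Id-\E G/4\preceq\tfrac{11}{12}\Id.
\]
The update \eqref{eq:weights} reads $V^{-1/2}\ba_l=(\Id-G/4)V^{-1/2}\ba_{l-1}$, with $G$ independent of $\ba_{l-1}$. So $\E[\ba_l^\top V^{-1}\ba_l]\le(11/12)^l\lambda$. Since $\tau_i\le1$,
\[
\sum_{t\in\text{batch }l}c_t^2\le\epsilon\,\ba_{l-1}^\top V^{-1/2}GV^{-1/2}\ba_{l-1}.
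\]
Summing over $l$ gives the first bound in \eqref{eq:c}. For the second, note that $\ba=\ba_k+\frac14\sum_{l<k}V^{-1}\ba_l$. We have $V\succeq\Id$, the eigenvalues of $V$ are $\lesssim H^3$, and $(11/12)^k\le T^{-3}$. The bound follows.

\paragraph{The probes.} Condition on the episodes. Whether an attempt is kept depends only on its middle symbol, which is independent of the noise and of the tests. Thus the probes that are kept are independent, and their symbols have law exactly $\bar\mu$. It follows that $\E\widetilde\vartheta=\vartheta^\circ$. Different blocks are independent, and so are the parts of an odd block that belong to different increments.

Orthonormality of $\psi$ and $m(\ell)\le2\bar m(\ell)$ give the first bound below. The second holds because the adjugate is $C$-Lipschitz on matrices with entries in $[0,1]$:
\begin{equation}\label{eq:probe}
\E\|\widetilde\vartheta_j(\ell)-S^\circ(\ell)\|^2\le\frac{C\|\psi(\chi)\|^2\bar m(\ell)}{N_\delta}\quad(j\text{ odd}),\qquad
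\E\|\widetilde\vartheta_j-\vartheta_j^\circ\|^2\lesssim\frac1N\quad(j\text{ even}).
\end{equation}
Write $\Xi_j(z')=X_j(z';\widetilde\vartheta)-X_j(z';\vartheta^\circ)$. We use three consequences of \eqref{eq:probe}, all conditional on the episodes.
\begin{enumerate}
\item[(i)] Since $N_\delta\ge H$, we have $\E\|\Xi_j(z')\|^2\lesssim\epsilon\rho(z')$. So Lemma~\ref{lem:local}(b) applies to any parameter whose blocks are taken from $\widetilde\vartheta$ or $\vartheta^\circ$.
\item[(ii)] Each independent part of $\widetilde\vartheta$ has mean squared error $\lesssim\epsilon$. So $\E\langle\ba,\widetilde\vartheta-\vartheta^\circ\rangle^2\lesssim\epsilon\|\ba\|^2$.
\item[(iii)] For any fixed matrices $Q_t$,
\begin{equation}\label{eq:noamp}
\E\Big(\sum_t\langle Q_t,\Xi_j(z_t)\rangle\Big)^2\lesssim H\sum_t\|Q_t\|^2.
\end{equation}
\end{enumerate}
To prove (iii) for odd $j$, group the rounds by the increment $\delta$ on which the $j$-th factor of $z_t$ depends. By \eqref{eq:probe}, $\E\|\Xi_j(z_t)\|^2\lesssim\rho(\ell_{t'})/N_\delta$, where $t'=t-k+(j-1)/2$ is the round to which this factor refers. By the definition of $N_\delta$, these bounds sum to $\lesssim H$ over the group. The Cauchy--Schwarz inequality gives \eqref{eq:noamp} within each group. The groups are independent and centered, so their variances add. For even $j$, treat all rounds as one group, and use that $N$ is at least $\epsilon$ times the number of rounds.

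\paragraph{Decomposition of the error.} Expectations are now unconditional. Let $q_t$ be the true probability that $b_t=1$ given the past and $\chi_t$. By Lemma~\ref{lem:filter}, $|q_t-q(z_t)|\le T^{-20}$. Define
\[
\Phi(\vartheta)=h_z(\bar q(z);\vartheta)-\sum_tc_th_{z_t}(q_t;\vartheta),\qquad
\dot h_{z'}(\vartheta)=h_{z'}(1;\vartheta)-h_{z'}(0;\vartheta).
\]
Since $h$ is affine in $b$, the bracket in \eqref{eq:est} equals
\[
\Phi(\vartheta^\circ)+\big[\Phi(\widetilde\vartheta)-\Phi(\vartheta^\circ)\big]-\sum_tc_t(b_t-q_t)\dot h_{z_t}(\widetilde\vartheta).
\]
We bound these three terms in turn.

\paragraph{Bias.} By Lemma~\ref{lem:local}(a),
\[
\Big|\Phi(\vartheta^\circ)-\frac{q(z)-\bar q(z)}{\sqrt\rho}\Big|\lesssim\epsilon\sqrt\rho+\epsilon^{3/2}\sum_t|c_t|\sqrt{\rho(z_t)}.
\]
The episodes have $kIH\lesssim\epsilon^{-3}$ rounds, so $\epsilon^3\,\E\sum_t\rho(z_t)\lesssim1$ by Lemma~\ref{lem:change}(a). By Cauchy--Schwarz and \eqref{eq:c}, the mean of the right side is $\lesssim\epsilon\sqrt\rho+\sqrt{\epsilon\lambda}$.

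\paragraph{Probe noise.} Let $\vartheta^{(j)}$ take its first $j-1$ blocks from $\widetilde\vartheta$ and the others from $\vartheta^\circ$. Put
\[
Q_j(z',b)=\partial_jh_{z'}(b;\vartheta^{(j)})-\partial_jh_{z'}(\bar q(z');\bar\vartheta).
\]
Changing one block at a time and using multilinearity gives the exact identity
\[
\Phi(\widetilde\vartheta)-\Phi(\vartheta^\circ)=\langle\ba,\widetilde\vartheta-\vartheta^\circ\rangle+\sum_j\langle Q_j(z,\bar q(z)),\Xi_j(z)\rangle-\sum_j\sum_tc_t\langle Q_j(z_t,q_t),\Xi_j(z_t)\rangle.
\]
By (ii) and \eqref{eq:c}, the first term has second moment $\lesssim\epsilon\lambda$.

By (i) and Lemma~\ref{lem:local}, every $Q_j$ that occurs with a nonzero coefficient has mean squared norm $\lesssim\epsilon$ given the episodes. The second term thus has mean absolute value $\lesssim\epsilon\sqrt\rho$.

In the third term, $Q_j$ depends only on the episodes and on the blocks before $j$. Conditioning on these and applying \eqref{eq:noamp}, we get for each $j$
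\[
\E\Big(\sum_tc_t\langle Q_j(z_t,q_t),\Xi_j(z_t)\rangle\Big)^2\lesssim H\,\E\sum_tc_t^2\|Q_j(z_t,q_t)\|^2\lesssim H\epsilon\,\E\sum_tc_t^2\lesssim\epsilon\lambda.
\]

\paragraph{Sampling noise.} Let $\vartheta'$ be computed like $\widetilde\vartheta$, but from only the first $H$ terms of each sample average. Its conditional law does not depend on the episodes, so it is independent of them.

The function $\dot h_{z_t}$ is affine in each of the independent sample averages separately. Given the episodes and the unordered samples, the conditional mean of $\dot h_{z_t}(\vartheta')$ is therefore $\dot h_{z_t}(\widetilde\vartheta)$. Apply Jensen's inequality, and then use that the $b_t-q_t$ are martingale differences given $\vartheta'$:
\[
\E\Big(\sum_tc_t(b_t-q_t)\dot h_{z_t}(\widetilde\vartheta)\Big)^2\le\E\Big(\sum_tc_t(b_t-q_t)\dot h_{z_t}(\vartheta')\Big)^2\le\E\sum_tc_t^2\,\dot h_{z_t}(\vartheta')^2\lesssim\epsilon\lambda.
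\]
The last step uses \eqref{eq:c} and Lemma~\ref{lem:local}(b), which applies to $\vartheta'$ as in (i).

Adding the three bounds and multiplying by $\sqrt\rho$, we conclude that
\[
\E|\widetilde q(z)-q(z)|\lesssim\epsilon\rho+\sqrt{\epsilon\rho\lambda}\lesssim\lambda+\epsilon\rho.
\]
This proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem:cost}}

By Lemma~\ref{lem:change}(a), $\E N\lesssim H^2+\epsilon kIH\lesssim H^2$. The even blocks take $\lesssim N$ rounds.

An odd block has $N$ requests, with symbols drawn from $\bar\mu\le2\mu$. Suppose that a request for $\chi$ is still pending after $n\ge8N$ attempts. Then either $\chi$ has appeared at most $n\mu(\chi)/2$ times, or it was requested at least that often. By Chernoff's bounds and $\mu\ge\epsilon^2/3$, some request is pending with probability at most $2|\cG|\exp(-n\epsilon^2/C)$. The expected number of attempts is thus $\lesssim N+H^2$. Each attempt lasts $k+2K+1$ rounds, and there are $k+1$ odd blocks. \qed

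\end{document}
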